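# When Reset Timing Matters in Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms for time-varying Bayesian optimization (TVBO) that run a batched learner and occasionally reset it. Experiments favor event-triggered over periodic resets, but existing regret bounds favor the periodic ones. We determine the optimal regret of both classes, up to logarithmic factors, for the Markov model with rate of change $\varepsilon$ and a Matérn kernel of smoothness $\nu$. With exact observations, the best schedule has average regret $\varepsilon^{1/2}$. The best event trigger has $\varepsilon^\beta$, where $\beta=2/3$ for $\nu\le4/3$, $\beta=\nu/(3\nu-2)$ for $4/3\le\nu\le2$, and $\beta=1/2$ for $\nu\ge2$. Timing therefore improves the exponent exactly when $\nu<2$, and for these kernels a polynomial gain persists under noise. If block lengths are confined to $[\underline N,\bar N]$, the optimal noise-free regret is $1/\bar N+\min\{1,\varepsilon\underline N\}+\varepsilon^\beta$. Finally, at low noise, retaining part of the past beats every strategy based on full resets. Our event-triggered algorithms do not know $\varepsilon$.

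## 1 Introduction

Bayesian optimization is often applied to systems that drift, so that old observations eventually mislead the optimizer. The simplest remedy is to discard them. Bogunovic et al. (2016) do so periodically. Brunzema et al. (2025) let an event trigger choose each block length within a window $[\underline N,\bar N]$.

The experiments of Brunzema et al. yield three findings. Triggered resets beat periodic ones, wider windows reduce regret, and keeping some data after a reset helps further. Their theory explains none of these. Up to logarithms, their bound on the average regret is
$$\sqrt{\gamma_{\bar N}/\underline N}+\sqrt{\bar N^3\varepsilon}+\bar N^3\varepsilon,\tag{1}$$
where $\gamma_{\bar N}$ is the maximum information gain. This bound covers the worst trigger, so it is smallest for periodic resets. They leave a trigger-specific analysis open.

The model has no change points, so it is not evident that a trigger can gain more than a constant. However, the *maximizer* jumps when two peaks are nearly tied. Heuristically, two peaks differ by at most $\Delta$ with probability about $\Delta$, and their order then lasts about $\Delta^2/\varepsilon$ steps. Without noise, a schedule of period $N$ pays $1/N$ for relearning and $\varepsilon N$ for missed jumps, which is at least $\varepsilon^{1/2}$. A trigger that adapts to $\Delta$ pays
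$$\int_0^1\min\{\Delta,\varepsilon/\Delta^2\}\,d\Delta\approx\varepsilon^{2/3}.$$
On smoother paths the maximizer also moves locally, which reduces the gain. We make this picture exact. Our contributions are:

*(i)* Matching upper and lower bounds that separate event-triggered resets from all schedules by a power of $\varepsilon$;

*(ii)* A trigger whose regret bound improves as the window widens, and which is optimal for every window under exact observations;

*(iii)* A backtracking algorithm that polynomially beats all full resets at low noise.

## 2 Problem Setting

Let $\mathbb X=[0,1]^d$, with the maximum norm $|\cdot|$. At each step $t\le T$, an algorithm queries $x_t\in\mathbb X$.

**Assumption 1.** It observes $y_t=f_t(x_t)+w_t$, with i.i.d. $w_t\sim\mathcal N(0,\sigma^2)$ and known $\sigma\in[0,1]$.

**Assumption 2** (Bogunovic et al., 2016)**.** Let $\varepsilon\in[0,1]$ and $\rho=\sqrt{1-\varepsilon}$. Then $f_1=g_1$ and $f_t=\rho f_{t-1}+\sqrt\varepsilon\,g_t$, with i.i.d. $g_t\sim\mathcal{GP}(0,k)$. We take $k$ to be a unit-variance Matérn kernel with smoothness $\nu>0$ and any fixed lengthscale.

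**Definition 1.** Let $\operatorname{gap}_t(x)=\max f_t-f_t(x)$, $r_t=\operatorname{gap}_t(x_t)$ and $R_T=\sum_{t\le T}r_t$. The average regret is $\mathcal R=\mathbb E[R_T]/T$.

Put $\ell=\lceil\ln T\rceil$.

**Definition 2** (Resetting algorithm)**.** A *plan* is a sequence of future queries. A *batched learner* chooses at most $M=\ell^{O(1)}$ plans per block, at times of its choice, and follows each until it chooses the next. It uses only the current block's data and fresh randomness. A *reset* starts a new block with the learner in its initial state, without data or clock.

A *resetting algorithm* combines a batched learner with a trigger, which may use all past observations. It is *time-triggered* if the reset times are independent of the objective, the noise and the learner.

Some restriction on the learner is necessary, since an unrestricted learner could simulate any trigger internally. Corollary 2 gives an alternative formulation that charges for plans instead.

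We write $a\lesssim b$ if $a\le\ell^Cb$ for all large $T$, and $a\asymp b$ if both directions hold. Constants depend only on $k$, $d$ and the exponent in $M$. An event is *negligible* if its probability is uniformly $O(T^{-a})$ for every $a$. Define
$$\theta=\min\{\nu,1\},\quad p=\min\{\max\{\nu,1\},2\},\quad \alpha=\frac{p}{4p-2},\quad \beta=\min\Big\{\frac23,\frac{p}{3p-2}\Big\}.$$

**Problem Statement.** We seek the smallest regret of time-triggered and of event-triggered resetting algorithms, and ask whether avoiding full resets lowers it. Lower bounds should hold even if $\varepsilon$ is known.

## 3 Related Work and Background

**Time-Varying Bayesian Optimization.** Bogunovic et al. (2016) prove a lower bound of order $\varepsilon$ per step, and Bardou and Thiran (2025) study general temporal kernels. The best upper bounds we know of are due to Mandl and Kekkonen (2026). With known $\varepsilon$, they obtain $\varepsilon^{2\nu/(8\nu+3d)}$ for $\nu>2$ and $\varepsilon^{1/4}$ for the squared exponential kernel. These works do not separate reset strategies.

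**Non-Stationary Bandits.** Under a variation budget, tuned periodic restarts of a batched learner are nearly minimax optimal (Iwazaki and Takeno, 2025). Change detection serves there to remove the tuning (Wei and Luo, 2021; Hong et al., 2023). Our threshold builds on two ideas for finitely many arms. One is to ignore an arm for a time determined by its gap (Slivkins and Upfal, 2008; Krishnamurthy and Gopalan, 2021). The other is to restart only for changes that affect decisions (Suk and Kpotufe, 2022).

**Event-Triggered Control.** For a scalar integrator, Åström and Bernhardsson (2002) show that event-based impulse control lowers the variance by a factor of three at equal sampling rate. Here the gain is polynomial. The balance in the introduction resembles the cube-root hysteresis law of Dixit (1991).

**Tools.** Our learner combines phased elimination (Li and Scarlett, 2022) with barycentric spanners (Awerbuch and Kleinberg, 2008). Like the learner of Iwazaki and Takeno, it estimates a time average of the objective. The proof of Lemma 1 adapts an order-statistics argument of Miller et al. (2013).

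## 4 Regret Bounds for Time-Triggered and Event-Triggered Resets

We first state the guarantee for the algorithm of Section 5.

**Theorem 1.** *For all $\nu>0$, $\varepsilon,\sigma\in[0,1]$ and $1\le\underline N\le\bar N\le T$, Algorithm 1 satisfies, without knowing $\varepsilon$,*
$$\mathcal R\lesssim\frac1{\bar N}+\frac{\sigma}{\sqrt{\bar N}}+\varepsilon\underline N+\varepsilon^\beta+(\sigma^2\varepsilon)^\alpha.$$

*Sketch of proof.* The trigger ends a block early only if the objective is nearly tied at every time in that block. We can therefore bound the block's average regret by a fixed function of $f_t$, whose law is always $\mathcal{GP}(0,k)$. The law of the reset times is never needed. See Appendix C.

Compared with (1), the roles of $\underline N$ and $\bar N$ are reversed.

**Theorem 2.** *Let $1/T\le\varepsilon\le1$. The following hold even if $\varepsilon$ is known.*

*(a) Every resetting algorithm with block lengths in $[\underline N,\bar N]$, except for a possibly shorter last block, has*
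$$\mathcal R\gtrsim1/\bar N+\min\{1,\varepsilon\underline N\}+\varepsilon^\beta.$$

*(b) Every time-triggered resetting algorithm has $\mathcal R\gtrsim\varepsilon^{1/2}$. If $\nu\le2$, it also has $\mathcal R\gtrsim(\sigma^2\varepsilon)^{1/3}$.*

*(c) If $\nu\le1$, or if $\nu\le2$ and $d\ge2$, every algorithm has $\mathcal R\gtrsim(\sigma^2\varepsilon)^\alpha$.*

*Sketch of proof.* We count short intervals on which the plan in force would incur substantial regret. Each of them costs either that regret or a new plan, and $M$ plans force a costly reset. The noise terms follow from posterior variance bounds. See Appendix E.

**Corollary 1.** *Let $\varepsilon\ge1/T$. For $\sigma=0$, Algorithm 1 is optimal up to logarithms among resetting algorithms, for every $\nu$, $d$ and window. If $\sigma=0$ or the condition in Theorem 2(c) holds, then*
$$\inf_{\text{time-triggered}}\mathcal R\asymp\varepsilon^{1/2}+(\sigma^2\varepsilon)^{1/3},\qquad \inf_{\text{all triggers}}\mathcal R\asymp\varepsilon^\beta+(\sigma^2\varepsilon)^\alpha.$$

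For $\nu<2$ we have $\alpha>1/3$ and $\beta>1/2$. By Theorems 1 and 2(b), an untuned trigger then beats the best tuned schedule polynomially, in every dimension and for every $\sigma\in[0,1]$.

**Corollary 2.** *Let $\sigma=0$ and $\varepsilon\ge1/T$. Allow arbitrary algorithms with unlimited memory, but charge one unit of regret per plan. The optimal expected cost per step is $\asymp\varepsilon^{1/2}$ if the planning times are fixed in advance, and $\asymp\varepsilon^\beta$ otherwise.*

**Table 1:** Exponents of $\varepsilon$ in the average regret for $d\ge2$ (larger is better). Starred entries are achievable, and all others are also optimal.

| | $\sigma=0$, $\nu=\frac12$ | $\sigma=0$, $\nu=\frac32$ | $\sigma=0$, $\nu\ge2$ | $\sigma=1$, $\nu=\frac12$ | $\sigma=1$, $\nu=\frac32$ |
|---|---|---|---|---|---|
| Time-triggered resets | 1/2 | 1/2 | 1/2 | 1/3 | 1/3 |
| Event-triggered resets | 2/3 | 3/5 | 1/2 | 1/2 | 3/8 |
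| Backtracking (Section 6) | 1 | 3/4\* | 2/3\* | 1/2 | 3/8 |

## 5 An Event Trigger Based on the Margin of the Optimum

Our trigger compares the observed drift with the drift that the learner's decisions can tolerate. Let $G$ be the grid in $\mathbb X$ of spacing $1/\lceil T^{4/\theta}\rceil$. Put $q=\lceil\nu\rceil-1$ and $K=\lceil\ell^{2+5d/\nu}\rceil$.

**Phase $j$** takes a candidate set $A_j\subseteq G$ and a number of sweeps $n_j$.

1. Cut $\mathbb X$ into lattice cells of side $h_j=(2^{-j}\ell^{-3})^{1/\nu}$.
2. In each cell $Q$ that meets $A_j$, choose at most $\binom{q+d}{d}$ points $z_i\in A_j\cap Q$ and weights $\lambda_i(x)\in[-1,1]$. They must satisfy $P(x)=\sum_i\lambda_i(x)P(z_i)$ for all $x\in A_j\cap Q$ and all polynomials $P$ of degree at most $q$. By Cramer's rule, a maximum-volume basis among the monomial feature vectors has this property.
3. List the chosen points and pad the list to length $K$ by repetition. Query the list $n_j$ times in cyclic order, and let $\bar y(z)$ be the mean observation at the list position of $z$.
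4. Set $\hat f(x)=\sum_i\lambda_i(x)\bar y(z_i)$ and $A_{j+1}=\{x\in A_j:\hat f(x)\ge\max_{A_j}\hat f-2^{-j}\}$.

If the list is longer than $K$, truncate it and set $A_{j+1}=A_j$. The phase lasts $N_j=Kn_j$ steps.

Let $S(f,\Delta)=\{x\in\mathbb X:f(x)\ge\max f-\Delta\}$. Put $S_0(f)=\mathbb X$ and $S_j(f)=S(f,3\cdot2^{-j})$ for $j\ge1$. We call $A_j$ *valid* at time $t$ if it lies in $S_j(f_t)$ and contains the maximizer of $f_t$ on $G$. Define the *margins*
$$\operatorname{mar}_j(A)=\frac{2^{-j}}{\operatorname{diam}(A)^\theta}\in[2^{-j},\infty],\qquad\mu_j(f)=\operatorname{mar}_j(S_j(f)).$$

**Definition 3** (Margin trigger)**.** Split the $n_j$ observations at the first list position into $\ell$ equal consecutive groups. The test function $\psi_j$ is the largest group mean minus the smallest. The trigger fires at the end of phase $j$ if
$$\psi_j>\kappa_j:=\ell^{-4}\min_{i\le j}\operatorname{mar}_i(A_i).$$

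> **Algorithm 1.** Start each block with $A_0=G$. Run phases $j=0,1,\dots$ with $n_j=\ell^{12}K2^j\lceil1+\sigma^22^j\rceil$. Reset as soon as the trigger has fired in this block and the block has at least $\underline N$ steps. Reset in any case after $\bar N$ steps.

The analysis rests on three lemmas, proved in Appendices A and B. They concern times up to $2T$ and levels with $2^j\le T^2$. Write $D(n)=\ell^2\sqrt{\varepsilon n}$ for the scale of the drift over $n$ steps.

**Lemma 1.** *(a) Outside a negligible event, every $A_j\subseteq S_j(f_t)$ yields a list of at most $K$ points.*

*(b) For $s\ge2^{-j}$, we have $\mathbb P\{\mu_j(f_t)\le s\}\lesssim s^p2^{j(p-1)}$. For smaller $s$, the probability is zero.*

**Lemma 2.** *The following holds outside a negligible event. Suppose phase $j$ lies in an interval of $n$ steps throughout which $A_j$ is valid. If $n_j\ge\ell^4K4^j(\sigma^2+\varepsilon)$ and $8D(n)\le\operatorname{mar}_j(A_j)$, then $A_{j+1}$ is valid throughout that interval.*

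**Lemma 3.** *Let $\varepsilon N_0\le1$. Outside a negligible event, every completed phase of Algorithm 1, up to and including the first firing in its block, satisfies*
$$\ell^{-3}D(N_j)\le\psi_j\le D(N_j)+\kappa_j/2.$$

## 6 Retaining Information by Backtracking

A full reset repeats the global search even when only a fine comparison has expired. Brunzema et al. propose keeping recent observations. We instead keep the coarser candidate sets.

> **Algorithm 2.** Run Algorithm 1 with window $[1,T]$ until it first fires, say in phase $i$. Set $\hat\varepsilon=\ell^2\psi_i^2/N_i$, and from now on use $n_j=\ell^4K\lceil4^j(\sigma^2+\hat\varepsilon)\rceil$. Call Track$(0,G)$ on the remaining time.
>
> **Track$(j,A)$.** Cut the allotted time into stretches of length $\lceil\operatorname{mar}_j(A)^2/(\ell^5\hat\varepsilon)\rceil$, the last possibly shorter. In a stretch of at most $Kn_j$ steps, query any point of $A$. In a longer stretch, run phase $j$ on $A$ to obtain $A'$, and call Track$(j+1,A')$ on the rest of the stretch.

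**Theorem 3.** *For all $\nu>0$ and $\varepsilon\ge1/T$, Algorithm 2 has $\mathcal R\lesssim\big((\sigma^2+\varepsilon)\varepsilon\big)^\alpha$.*

The proof is in Appendix D. Since $2\alpha>\beta$ for every $\nu$, backtracking polynomially beats every resetting algorithm once $\sigma^2$ is polynomially smaller than $\varepsilon^{\beta/\alpha-1}$. Above that noise level, full resets are already optimal under the condition of Theorem 2(c).

## 7 Conclusion and Future Work

Reset timing, window width and data retention can each change the regret exponent in TVBO. With exact observations, timing matters precisely for $\nu<2$, whereas retention matters for every $\nu$.

The results have limits. We do not analyze the ET-GP-UCB algorithm of Brunzema et al., and Theorem 2(a,b) does not cover learners that replan at every step, such as GP-UCB. Our bounds hold in expectation, and their logarithmic factors are too large for direct practical use. The noise terms are proved optimal only in the cases stated in Theorem 2. A margin trigger computed from the GP posterior would be a natural next step.

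# Supplementary Material

Throughout, $T$ is large and $g\sim\mathcal{GP}(0,k)$. The positive constants $c,C$ may change from line to line, and $C_0$ is a fixed, sufficiently large constant. A union of polynomially many negligible events is negligible. Since $r_t\le2\|f_t\|_\infty$ has bounded second moment, negligible events contribute $o(1/T)$ to $\mathcal R$.

## A Sample Paths and Proof of Lemma 1

The spectral density of $k$ is within constant factors of $(1+\|\omega\|^2)^{-\nu-d/2}$. Its reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ is therefore $H^{\nu+d/2}$, with an equivalent norm $\|\cdot\|_k$.

**Lemma 4.** *Outside a negligible event, the following hold for all $t,t'\le2T$, $h\in[T^{-C_0},1]$ and $|x-x'|\le h$.*

*(a) $|f_t(x)|\le\ell^2$ and $|f_t(x)-f_t(x')|\le\ell^2h^\theta$. The same holds for $f_t-f_{t'}$ with $D(|t-t'|)$ in place of $\ell^2$.*

*(b) On each cube of side $h$, $f_t$ is within $\ell^2h^\nu$ of a polynomial of degree at most $q$.*

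*(c) If $\nu>1$, then $|\nabla f_t(x)-\nabla f_t(x')|\le\ell^2h^{p-1}$.*

*Proof.* Consider a derivative of $g$ of order $i\le q$, and put $a=\min\{\nu-i,1\}$. By the spectral density, its increments over distance at most $h$ have variance at most $Ch^{2a}\ln(e/h)$. Dudley's entropy bound shows that the largest such increment has mean at most $C\ell h^a$. By the Borell–TIS inequality, it exceeds $C\ell^{3/2}h^a$ with probability at most $e^{-c\ell^2}$ (see Adler and Taylor, 2007, for both tools). Likewise, $\|g\|_\infty\le\ell$ outside a negligible event.

Each $f_t$ has the law of $g$. Each $f_t-f_{t'}$ has the law of a multiple of $g$ with coefficient at most $\sqrt{2\varepsilon|t-t'|}$. A union bound over times and dyadic $h$ gives (a) and (c), and Taylor's formula gives (b). ∎

**Lemma 5.** *Fix a smooth $\phi$ supported in the unit cube. Let $\phi_Q$ be its copies on cubes $Q$ of side $h\le2$ with disjoint interiors. Then $\|\sum a_Q\phi_Q\|_k^2\le Ch^{-2\nu}\sum a_Q^2$. Consequently, in law,*
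$$g=g'+ch^\nu\sum_Q\xi_Q\phi_Q,$$
*where the $\xi_Q$ are i.i.d. standard normal and independent of $g'$.*

*Proof.* For an integer $i\ge0$, disjointness bounds the squared $H^i$ norm by $Ch^{d-2i}\sum a_Q^2$. Hölder's inequality in the Fourier domain extends this to $i=\nu+d/2$. By duality, $k-c^2h^{2\nu}\sum\phi_Q\otimes\phi_Q$ is positive semidefinite for small $c$. Take it as the covariance of $g'$. ∎

**Proof of Lemma 1.** Choose $\phi=1$ on the *core* $[1/8,7/8]^d$. Consider the $3^d$ tilings by cubes of side $h\le1$ with offsets in $\{0,h/3,2h/3\}^d$, where $1/h$ is polynomial in $T$. In each coordinate, a point misses the cores for at most one offset. Hence any two points lie in cores of a common tiling.

Fix a tiling. For each core that meets $\mathbb X$, let $X_Q$ be the maximum of $g$ on that intersection. Given $g'$, the $X_Q$ are independent Gaussians with standard deviation $ch^\nu$.

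Condition also on which cubes carry the $a$ largest values, and on all other values. Let $u$ be the largest of those others. The top $a$ values are then independent Gaussians conditioned to exceed $u$. If $u$ is more than $\ell$ standard deviations above one of their means, then $\max\xi_Q>\ell$, which is negligible. Otherwise we use the bound $\mathbb P\{\xi\le z+b\mid\xi>z\}\le b(1+z^+)$ for a standard normal $\xi$. This gives
$$\mathbb P\{S(g,\Delta)\text{ meets more than }a\text{ cores}\}\le(C\ell\Delta/h^\nu)^a+\text{negligible}.\tag{2}$$

For (a), take $\Delta=3\cdot2^{-j}$, $h=(\ell^2\Delta)^{1/\nu}$ and $a=\ell$. Outside a negligible event, $3^d\ell$ cubes of side $h$ cover $S_j(g)$. This is trivial if $h\ge1$. Each cube meets at most $C\ell^{5d/\nu}$ cells, so the list has at most $C\ell^{1+5d/\nu}\le K$ points.

For (b), we show that for $\Delta,r\ge T^{-C_0}$,
$$\mathbb P\{\operatorname{diam}S(g,\Delta)\ge r\}\lesssim\Delta/r^{p\theta}.\tag{3}$$
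Note that $p\theta=\min\{\nu,2\}$. For $\nu\le2$, apply (2) with $h=r/2$ and $a=1$.

For $\nu>2$, the coordinate function $e(x)=x^{(1)}$ belongs to the RKHS on $\mathbb X$. So $g=g'+\xi e$, with an independent Gaussian $\xi$ of fixed positive variance. The function $F(v)=\max(g'+ve)$ is convex, with right derivative $F'\in[0,1]$. If two points of $S(g,\Delta)$ differ by at least $r$ in this coordinate, then for $b=4\Delta/r$,
$$F'(\xi+b)-F'(\xi-b)\ge r-2\Delta/b=r/2.$$
The left side is nonnegative. It has mean at most $Cb$, because $\xi$ has bounded density. Markov's inequality and a union bound over coordinates give (3).

Part (b) is trivial for $s\ge1$. Otherwise use (3) with $\Delta=3\cdot2^{-j}$ and $r=(2^{-j}/s)^{1/\theta}$. ∎

## B Proofs of Lemma 2 and Lemma 3

We first fix a phase's starting time, its number of sweeps, a list position and a point $z\in G$. A union bound over these polynomially many choices then covers the adaptive ones.

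**Proof of Lemma 2.** Let $\bar f$ be the average of $f_u$ over the starting times of the sweeps. Then $\bar y(z)-\bar f(z)$ is an average of noise terms and of increments of $u\mapsto f_u(z)$ over disjoint intervals of length less than $K$. Such increments are nonpositively correlated: for $t_1\le t_2\le t_3\le t_4$, the covariance is
$$-\rho^{t_3-t_2}(1-\rho^{t_2-t_1})(1-\rho^{t_4-t_3}).$$
Hence $\bar y(z)-\bar f(z)$ is a centered Gaussian with variance at most $(\sigma^2+2K\varepsilon)/n_j\le2\cdot4^{-j}\ell^{-4}$. Outside a negligible event, its absolute value is at most $2^{-j}/\ell$.

By Lemma 1(a), the list is not truncated. By Lemma 4(b), $\bar f$ is within $2^{-j}/\ell$ of a polynomial on each cell. Therefore $|\hat f-\bar f|\le C2^{-j}/\ell\le2^{-j}/16$ on $A_j$.

For $t$ in the interval, Lemma 4(a) bounds the oscillation of $\bar f-f_t$ on $A_j$ by $D(n)\operatorname{diam}(A_j)^\theta\le2^{-j}/8$. Thus $\hat f-f_t$ oscillates by at most $2^{-j}/4$ on $A_j$. The grid maximizer of $f_t$ survives, and every survivor has gap at most $\frac542^{-j}+\ell^2T^{-4}\le3\cdot2^{-j-1}$. ∎

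**Proof of Lemma 3.** By Lemma 4(a), the noise-free group means differ by at most $D(N_j)$. Outside a negligible event, noise adds at most
$$2\ell^{3/2}\sigma/\sqrt{n_j}\le2\ell^{-9/2}2^{-j}\le\kappa_j/2.$$

For the lower bound, suppose $0<\varepsilon N_j\le1$. Condition on the process up to the last observation of one group. The next group spans $N_j/\ell$ steps. Each innovation $g_u(z)$ in the first half of that span enters its mean with coefficient at least $\sqrt\varepsilon/4$. The mean is therefore conditionally Gaussian with variance at least $\varepsilon N_j/(32\ell)$.

It falls within $\sqrt{\varepsilon N_j}/\ell=\ell^{-3}D(N_j)$ of the first group mean with conditional probability at most $C/\sqrt\ell$. All groups do so with probability at most $(C/\sqrt\ell)^{\ell-1}$, which is negligible.

It remains to check $\varepsilon N_j\le1$, which holds for $j=0$. If it holds for $j$ and phase $j$ does not fire, then $D(N_j)\le\ell^3\kappa_j\le1/\ell$, because $\operatorname{mar}_0(G)=1$. Since $N_{j+1}\le4N_j$, it holds for $j+1$. ∎

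## C Proof of Theorem 1

If $\varepsilon N_0>1$, then $\varepsilon\gtrsim1$ and the claim is trivial. Otherwise let the last block run to completion, which happens by time $2T$. We work outside the negligible events above.

**Regret of one block.** Consider a block of $n$ steps whose last step lies in phase $J$. Since $2\le N_{j+1}/N_j\le4$, we have $2^J\le n$ and $N_J\lesssim n\le2N_J$. In particular,
$$2^{-J}\lesssim1/n+\sigma/\sqrt n.\tag{4}$$
Let $I$ be the first $i<J$ with $\operatorname{mar}_i(A_i)<8D(n)$, and let $I=J$ if there is none.

If $I\ge1$, then $8D(n)\le1$. Hence $\varepsilon2^i\le1$ for $i<I$, and the condition on $n_i$ in Lemma 2 holds. By induction, $A_0,\dots,A_I$ are valid throughout the block. It follows that
$$\mu_i(f_t)\le\operatorname{mar}_i(A_i)\quad\text{for all }i\le I\text{ and all }t\text{ in the block}.\tag{5}$$
All queries from phase $I$ onward lie in $A_I$, and $N_i2^{-i}$ is nondecreasing. The block's regret is therefore
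$$\lesssim\sum_{i<I}N_i2^{-i}+n2^{-I}\lesssim n2^{-I}.\tag{6}$$

**Why the block ended.** Put $s_-=2\ell^4D(\underline N)$ and $s_j=2\ell^4D(N_j)$. By Lemma 3, a first firing in phase $j$ implies $\min_{i\le j}\operatorname{mar}_i(A_i)\le s_j$.

Suppose the trigger fired before phase $J$. Then $n=\underline N$, and some $i\le I$ has $\operatorname{mar}_i(A_i)\le s_-$. This follows from the definition of $I$ if $I<J$, and from the firing if $I=J$.

Suppose it did not. For $J\ge1$, Lemma 3 gives
$$D(n)\le\sqrt8\,D(N_{J-1})\le\frac{\sqrt8}{\ell}\min_{i<J}\operatorname{mar}_i(A_i).$$
Thus $I=J$. Moreover, either $n=\bar N$ or the trigger first fired in phase $J$.

By (4) and (5), in every case and for every $t$ in the block, $2^{-I}\lesssim H(f_t)$, where
$$H(f)=\frac1{\bar N}+\frac\sigma{\sqrt{\bar N}}+\sum_i2^{-i}\mathbf 1\{\mu_i(f)\le s_-\}+\sum_{i\le j}2^{-j}\mathbf 1\{\mu_i(f)\le s_j\}.$$
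The indices range from $0$ to $\log_2T$. By (6), $R_T\lesssim\sum_{t\le2T}H(f_t)$, so $\mathcal R\lesssim\mathbb EH(g)$.

**The expectation.** A term of the first sum vanishes unless $2^{-i}\le s_-$. By Lemma 1(b), its mean is then $\lesssim s_-^p2^{-i(2-p)}\le s_-^2\lesssim\varepsilon\underline N$.

For the second sum, put $\eta=2^{-j}$. A term vanishes unless $\eta\le s_j$, and its mean is $\lesssim\min\{\eta,s_j^p\eta^{2-p}\}$. Here $s_j\lesssim\max\{\sqrt{\varepsilon/\eta},\sigma\sqrt\varepsilon/\eta\}$. We use
$$\min\{\eta,a\eta^{-b}\}\le a^{1/(1+b)}\qquad(b\ge0).\tag{7}$$
If the second entry of the maximum is larger, the mean is
$$\lesssim\min\{\eta,(\sigma^2\varepsilon)^{p/2}\eta^{2-2p}\}\le(\sigma^2\varepsilon)^\alpha.$$
Otherwise $\eta\lesssim\varepsilon^{1/3}$, and the mean is $\lesssim\min\{\eta,\varepsilon^{p/2}\eta^{2-3p/2}\}$. For $p\le4/3$, the bound on $\eta$ makes this $\lesssim\varepsilon^{2/3}$. For $p>4/3$, (7) gives $\varepsilon^{p/(3p-2)}$. ∎

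## D Proof of Theorem 3

Again assume $\varepsilon N_0\le1$, and put $v=\sigma^2+\varepsilon$. By (4) and (6), the initial block costs $\lesssim1+\sigma\sqrt T$. At its firing, Lemma 3 gives $\ell^{-3}D(N_i)\le\psi_i\le2D(N_i)$. Hence $\varepsilon\le\hat\varepsilon\le4\ell^6\varepsilon$.

A stretch that contains a phase has length $n\ge2$, so $n\le2\operatorname{mar}_j(A)^2/(\ell^5\varepsilon)$ and $8D(n)\le\operatorname{mar}_j(A)$. Phase $j$ is run only if $4^j\varepsilon\le T$, so all levels satisfy $2^j\le2T$. By Lemma 2 and induction, $A$ is valid throughout each call of Track$(j,A)$.

Excluding its recursive call, a level-$j$ stretch of length $n$ therefore costs
$$\lesssim2^{-j}\min\{n,1+4^jv\}\le c_j(n):=\min\{2^{-j}n,\;2^{-j}+\sqrt{vn}\}.$$
Charge each shortened stretch to its nearest full-length ancestor, or to the whole horizon if there is none. Each call has at most one shortened stretch, so each recipient is charged for a chain of $O(\ell)$ stretches. Since $c_j(n)$ decreases in $j$ and increases in $n$,
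$$R_T\lesssim1+\sqrt{vT}+\sum_{\text{full-length stretches}}c_j(n).$$
In a full-length stretch, validity gives $n\gtrsim\mu_j(f_t)^2/\varepsilon$ at every $t$. Stretches of one level are disjoint. Writing $\eta=2^{-j}$ and $\mu=\mu_j(g)$, we obtain
$$\mathcal R\lesssim\frac1T+\sqrt{\frac vT}+\sum_j\mathbb E\Big[\frac{\eta\varepsilon}{\mu^2}+\min\Big\{\eta,\frac{\sqrt{v\varepsilon}}\mu\Big\}\Big].$$
The event $\mu>1$ contributes at most $\varepsilon+\sqrt{v\varepsilon}$. Split the rest into events $s/2<\mu\le s$ with dyadic $s\in[\eta,1]$, and apply Lemma 1(b).

The first term contributes $\lesssim\varepsilon(\eta/s)^{2-p}\le\varepsilon$. A probability is at most its $p$-th root, so the second contributes $\lesssim\min\{\eta,\sqrt{v\varepsilon}\,\eta^{1/p-1}\}\le(v\varepsilon)^\alpha$, by (7). The remaining terms are at most $\sqrt{v\varepsilon}\lesssim(v\varepsilon)^\alpha$, because $1/T\le\varepsilon\le v$. ∎

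## E Proof of Theorem 2

Since $x_t$ is independent of $g_t$, we have $\mathbb Ef_t(x_t)\le\rho\,\mathbb E\max g$. Thus every algorithm satisfies
$$\mathbb Er_t\ge c\varepsilon.\tag{8}$$
We may therefore assume $\varepsilon\le\ell^{-C}$ for any fixed $C$.

### E.1 Ties and Stale Plans

The first query of a block has a fixed law and is independent of the past and of the objective. Fix two disjoint closed cubes in the interior of $\mathbb X$. Let $B$ be one to which this law gives mass at most $1/2$. For part (c), take either. Fix disjoint closed cubes $B_1,B_2\subset B$.

Call $f$ *confined* if $S(f,1)\subseteq B$, and *$\delta$-tied* if $S(f,\delta)$ meets both $B_1$ and $B_2$.

**Lemma 6.** *There is $c_0\in(0,1/4]$ with the following property. If $\varepsilon n\le c_0$, $u\in[b,b+n]$ and $\delta\le1$, then with probability at least $c_0\delta$, the function $f_t$ is confined for all $t\in[b,b+n]$ and $f_u$ is $\delta$-tied.*

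*Proof.* Take a smooth $\phi$ with values in $[0,1]$ that equals $1$ on $B_1$ and $0$ on $B_2$. Write $f_b=f'+\xi\phi$ with an independent Gaussian $\xi$. Choose its variance so small that the covariance of $f'$ dominates $k/2$. Then
$$f_t=\rho^{t-b}(f'+W_t+\xi\phi),\qquad W_t=\sqrt\varepsilon\sum_{b<i\le t}\rho^{b-i}g_i.$$
The martingale $W_t$ ends with the law of $\sqrt{\rho^{-2n}-1}\,g$. For small $c_0$, Doob's inequality gives $\max_t\|W_t\|_\infty\le1/2$ with probability at least $1/2$.

Let $F$ be smooth with values in $[0,10]$, vanishing outside $B_1\cup B_2$ and attaining $10$ in both cubes. It lies in the RKHS of $f'$, so $\|f'-F\|_\infty\le1/2$ with fixed positive probability.

On both events, the difference $e$ between the maxima of $f'+W_u$ on $B_1$ and on $B_2$ satisfies $|e|\le2$. With conditional probability at least $c\delta$, we have $|\xi+e|\le\delta$, and hence $|\xi|\le3$. Then $f'+W_t+\xi\phi$ is at most $4$ outside $B_1\cup B_2$ and has maximum at least $9$. Since $\rho^n\ge1/2$, both claims follow. ∎

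For $\nu>1$, $x\in B$ and $\gamma\in[T^{-2},1]$, Lemma 4(c) yields
$$|\nabla f_t(x)|\ge\gamma\quad\Longrightarrow\quad\operatorname{gap}_t(x)\gtrsim\gamma^{p/(p-1)}.\tag{9}$$
Indeed, an uphill step of length $h=(\gamma/(2\ell^2))^{1/(p-1)}$ along the steepest coordinate gains at least $\gamma h/2$.

A *slot* is an interval $(u,u+m]$. Its *frozen regret* $Y$ is the regret that the plan in force at step $u+1$ would incur over the slot. If no plan is chosen during the slot, $Y$ is the actual regret. Put $\delta=\sqrt{\varepsilon m}$ and assume $\delta\le1/2$.

**Lemma 7.** *Let $E$ be an event determined by $f_1,\dots,f_u$.*

*(a) If $f_u$ is $\delta$-tied on $E$, then $\mathbb P(E\cap\{Y\ge cm\delta\})\ge c\,\mathbb P(E)$.*

*(b) If $\nu>1$ and $f_u$ is confined on $E$, then $\mathbb P(E\cap\{Y\ge\ell^{-C}m\delta^{p/(p-1)}\})\ge c\,\mathbb P(E)$, up to a negligible term.*

*Proof.* Condition on $f_1,\dots,f_u$ and the plan. For $m/2\le t-u\le m$, we have $f_t=af_u+a'g$ with a fresh $g$, $a\in[1/2,1]$ and $a'\ge\delta/2$. Let $x$ be the planned query at time $t$.

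In case (a), some $x'\in S(f_u,\delta)$ is at distance at least $c$ from $x$. Then $\operatorname{gap}_t(x)\ge-\delta+a'(g(x')-g(x))$, which is at least $\delta$ with probability at least $c$.

In case (b), if $x\notin B$, comparison with the maximizer of $f_u$ gives $\operatorname{gap}_t(x)\ge1/2$ with probability at least $1/2$. If $x\in B$, then $\partial_1f_t(x)$ is Gaussian with standard deviation at least $c\delta$. Its absolute value is at least $\delta$ with probability at least $c$.

In either case, the number of times $t$ at which the stated event occurs has mean at least $cm$ and is at most $m$. It is thus at least $cm/2$ with probability at least $c/2$. This proves (a), and (b) follows with (9). ∎

### E.2 Proof of Part (a)

Divide the horizon into epochs $(b,b+n]$ with $b\ge1$ and $n\le c_0/\varepsilon\le T/4$. Divide each epoch into $\lfloor n/m\rfloor$ slots. It suffices to bound the regret $R$ of one epoch.

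**The terms $\varepsilon^\beta$ and $1/\bar N$.** Take $n=\lfloor c_0/\varepsilon\rfloor$. Let $\tau$ be the first time in $[b,b+n]$ at which $f_t$ is not confined, or $b+n+1$ if there is none. Let $Z$ count the blocks that start in $(b,\tau)$. The first query of such a block misses $B$ with conditional probability at least $1/2$. Hence
$$\mathbb ER\ge\mathbb EZ/2.\tag{10}$$
Lemma 6 with $\delta=1$ gives $\mathbb EZ\ge c_0\lfloor n/\bar N\rfloor$. This proves the term $1/\bar N$ if $\bar N\le n$, and (8) proves it otherwise.

Next take $m=\lceil\varepsilon^{-\beta}\rceil$. For a threshold $y$, let $V$ count the slots with $u<\tau$ and $Y\ge y$.

- If $\nu>4/3$, then $m\delta^{p/(p-1)}\ge1$. Lemmas 6 and 7(b) give $\mathbb EV\ge cn/m\ge cn\varepsilon^\beta$ for $y=\ell^{-C}$.
- If $\nu\le4/3$, use $m=\lceil\varepsilon^{-1/3}\rceil$ instead, so that $m\delta\ge1$. Lemmas 6 and 7(a) give $\mathbb EV\ge c\delta n/m\ge cn\varepsilon^{2/3}$ for $y=c$.

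All but one of the counted slots lie in $(b,\tau)$. If $U$ plans are chosen in that interval, then
$$R\ge y(V-1-U).\tag{11}$$
Since $U\le M(Z+1)$, (10) and (11) give
$$(1/y+2M)\,\mathbb ER\ge\mathbb EV-1-M.$$
Finally, $\mathbb EV\ge c\varepsilon^{-1/3}\ge2(M+1)$ by our assumption on $\varepsilon$. Thus $\mathbb ER\gtrsim n\varepsilon^\beta$.

**The term $\min\{1,\varepsilon\underline N\}$.** We claim that every epoch in which at most $2M$ plans are chosen satisfies
$$\mathbb ER\gtrsim\varepsilon n^2.\tag{12}$$
Take $m=\lfloor n/\ell^{C'}\rfloor$ for a large constant $C'$. If $m=0$, then (8) suffices.

Otherwise, let $V$ count the slots for which $f_u$ is $\delta$-tied and $Y\ge cm\delta$. Lemmas 6 and 7(a) give $\mathbb EV\ge c\delta n/m$. If $V>0$, then $f_b$ is $3D(n)$-tied by Lemma 4(a), outside a negligible event. So (3) gives
$$\mathbb P\{V>0\}\lesssim\sqrt{\varepsilon n}=\delta\sqrt{n/m}.$$
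For large $C'$, this implies $2M\,\mathbb P\{V>0\}\le\mathbb EV/2$. Since $R\ge cm\delta\,(V-2M\mathbf 1\{V>0\})$, we obtain $\mathbb ER\ge cn\delta^2$, which is (12).

Now take $n=\min\{\underline N,\lfloor c_0/\varepsilon\rfloor\}$. Each epoch meets at most two blocks, so (12) applies. ∎

### E.3 Proof of Parts (b) and (c)

If $\sigma<1/T$, the noise terms are at most $\varepsilon$, and (8) covers them.

**Lemma 8.** *Let $\nu\le2$ and $\sigma\ge1/T$. Suppose the queries from a fixed time $b$ through time $t$ use only observations made since $b$. Put $n=\min\{t-b+1,1/\varepsilon\}$. Then $\mathbb Er_t\gtrsim\sigma/\sqrt n$. If also $\nu>1$ and $d\ge2$, then $\mathbb Er_t\gtrsim(\sigma^2\varepsilon)^\alpha$.*

*Proof.* The function $f_t$ is confined with probability at least $c_0$. We may thus assume $\mathbb P\{x_t\in B\}\ge c_0/2$, since otherwise $\mathbb Er_t\ge c_0/2$.

The posterior given the data is the Gaussian posterior for the realized design. For any linear functional $L$ used below and any $\phi$ in the RKHS,
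$$\operatorname{Var}(Lf_t\mid\text{data})\ge\frac{(L\phi)^2}{\|\phi\|_k^2+\sigma^{-2}\sum_{b\le u<t}\rho^{2(t-u)}\phi(x_u)^2}.\tag{13}$$
To see this, note that $(u,x)\mapsto\rho^{|t-u|}\phi(x)$ has norm $\|\phi\|_k$ in the space-time RKHS. Revealing the orthogonal component of the field can only lower the variance, and it leaves a scalar regression with the stated variance. The weights $\rho^{2(t-u)}$ sum to at most $n$.

*Case $\nu\le1$.* Let $h^\nu=\sigma/(\ell^3\sqrt n)$. For $x\in G\cap B$, consider the second difference
$$f_t(x+he_1)+f_t(x-he_1)-2f_t(x).$$
By the spectral density, its standard deviation is at least $ch^\nu$, and its covariance with any value of $f_t$ is at most $C\ell h^{2\nu}$ in absolute value.

Let $Z_x$ be its standardization. Apply (13) with $\phi=\operatorname{Cov}(Z_x,f_t(\cdot))$, which has norm one and satisfies $|\phi|\le C\ell h^\nu$. The posterior variance of $Z_x$ is then always at least $1-C\ell^{-4}$. Since $\mathbb Ee^{\lambda Z_x}=e^{\lambda^2/2}$, its posterior mean satisfies $\mathbb Ee^{\lambda\hat Z_x}\le e^{C\lambda^2/\ell^4}$. Hence all $|\hat Z_x|\le1$ outside a negligible event.

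Let $x\in G\cap B$ be nearest to $x_t$. With probability at least $c$, we have both $x_t\in B$ and $Z_x\ge1$. Then $r_t\ge ch^\nu-\ell^2T^{-4}\gtrsim\sigma/\sqrt n$.

*Case $1<\nu\le2$.* Take $\phi(x)=h^\nu\phi_0((x-x_t)/h)$, where $\phi_0$ is smooth, supported in the unit ball, and has $\partial_1\phi_0(0)=1$. Lemma 5 gives $\|\phi\|_k\le C$. Define
$$W=\sum_{b\le u<t}\rho^{2(t-u)}\mathbf 1\{|x_u-x_t|\le h\},$$
$$E_1=\{W\le\sigma^2h^{-2\nu}\},\qquad E_2=\{|\nabla f_t(x_t)|\ge h^{\nu-1}\}.$$
On $E_1$, (13) shows that $\partial_1f_t(x_t)$ has posterior variance at least $ch^{2\nu-2}$, so $E_2$ has posterior probability at least $c$. By (9), it follows that $\mathbb Er_t\gtrsim h^\nu$ whenever $\mathbb P(E_1^c\cap E_2^c)\le c_0/4$. For $h^\nu=\sigma/\sqrt n$, the event $E_1$ is certain. This proves the first claim.

For $d\ge2$, take $h^{4\nu-2}=\sigma^2\varepsilon/\ell^6$. On $E_2^c$, Lemma 4(c) shows that every $x_u$ counted in $W$ has $|\nabla f_t(x_u)|\le2\ell^2h^{\nu-1}$. Given $f_u$ and $x_u$, the first two components of this gradient are Gaussian with covariance at least $c\min\{1,\varepsilon(t-u)\}$ times the identity. Therefore, up to a negligible term,
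$$\mathbb E[W\mathbf 1_{E_2^c}]\le C\ell^4h^{2\nu-2}\sum_{i\ge1}\frac{\rho^{2i}}{\min\{1,\varepsilon i\}}\le\frac{C\ell^5h^{2\nu-2}}\varepsilon=\frac C\ell\,\sigma^2h^{-2\nu}.$$
Markov's inequality gives $\mathbb P(E_1^c\cap E_2^c)=O(1/\ell)$. Hence $\mathbb Er_t\gtrsim h^\nu\gtrsim(\sigma^2\varepsilon)^\alpha$. ∎

Part (c) is Lemma 8 with $b=1$, using $n\le1/\varepsilon$ when $\nu\le1$.

For part (b), condition on the schedule and consider a block of length $N$. Its first query has expected regret $\mathbb E\max g$. Apply (12) to epochs inside the block, and Lemma 8 to each of its steps. The block's expected regret per step is
$$\gtrsim\frac1N+\min\{1,\varepsilon N\}+\frac\sigma{\sqrt N}\mathbf 1\{\nu\le2\}.$$
By the inequality of arithmetic and geometric means, this is at least $c\varepsilon^{1/2}$ for every $N$. If $\nu\le2$, it is also at least $c(\sigma^2\varepsilon)^{1/3}$. Summing over blocks completes the proof. ∎

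## F Proofs of Corollary 1 and Corollary 2

For Corollary 1, the lower bounds are Theorem 2. The statement about windows follows from Theorem 1 and the trivial bound $\mathcal R\le C$. For the two infima, apply Theorem 1 with
$$\underline N=\bar N=\big\lceil\max\{\varepsilon^{-1/2},(\sigma/\varepsilon)^{2/3}\}\big\rceil$$
and with the window $[1,T]$, respectively. Here we use $1/3\le\alpha\le1/2\le\beta$.

For Corollary 2, a block of Algorithm 1 uses $J+1\lesssim n2^{-I}$ plans. Thus (6), and with it both upper bounds, also covers the charges.

Neither (11), the bounds on $\mathbb EV$, nor (12) uses forgetting. Inequality (11) gives $\mathbb E[R+U]\gtrsim n\varepsilon^\beta$ for every algorithm. With fixed planning times, (12) shows that a plan kept for $N$ steps costs $\gtrsim1+N\min\{1,\varepsilon N\}\ge N\varepsilon^{1/2}$. ∎
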